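# ON THE EXACT RECOVERY OF THE SET OF LOCAL MINIMIZERS BY DIRECT SEARCH WITH MERGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** GLODS, the multistart direct search of Custódio and Madeira, aims to finish with one search per local minimizer. Its convergence theorem provides a Clarke critical point, assuming Lipschitz continuity and dense refining directions. We analyze a variant with a dense search step and a different comparison radius. The feasible region is assumed compact, and the epigraph of the barrier function is assumed to be the closure of its interior, which allows discontinuities. A point is then a local minimizer if and only if it is the limit of a refining subsequence whose comparison radii stay away from zero.

If the graph is also bounded and subanalytic, a prescribed grid search makes the active points converge to the closure of the set of local minimizers. Finitely many searches are launched, and exactly one survives for each maximal connected set of local minimizers of equal value. If the graph is bounded and semialgebraic, and the local minimizers form a set of dimension $d\ge1$, a second search step achieves this at resolution $\alpha$ with $O(\alpha^{-d})$ evaluations, which is the optimal order. For $C^\infty$ functions of two or more variables, no method based on function values can always recover that closure or count those sets.

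**Key words.** Global optimization, multistart strategies, direct-search methods, nonisolated minimizers, subanalytic functions.

**AMS subject classifications.** 90C56, 90C26, 14P10.

## 1. Introduction

We are concerned with finding all the local minimizers of the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega\subset\mathbb R^n,$$

where $\Omega$ is compact and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. A box containing $\Omega$ is known. All other information comes from evaluating the extreme barrier function $f_\Omega$, equal to $f$ on $\Omega$ and to $+\infty$ elsewhere.

Custódio and Madeira [6] proposed GLODS for this task. It starts direct searches at sample points and merges those that come close to each other. Its main result [6, Theorem 3.12] says that the limit of a refining subsequence is Clarke critical, if $f$ is Lipschitz continuous near it and the refining directions are dense in the tangent cone. The multiobjective version [7] has a guarantee of the same kind. These results do not say that the limit is a minimizer, nor that a given minimizer is found. In fact, GLODS never activates a point in the comparison ball of a sufficiently better stored point. A minimizer close to a better starting point is therefore lost, and the merging rule must change if all minimizers are wanted.

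For a single search, the strongest conclusion known to us is due to Audet, Bouchet and Bourdin [1]. Their covering step makes every refined point a local minimizer, for a class of discontinuous functions. All those points have the same value, so there is no converse. Complexity bounds such as [11, 13] concern one approximately stationary point. Multilevel Single Linkage [15] and its descendants [10, 12] find all local minimizers, assuming smoothness and finitely many minimizers. Methods based on persistence [4] need less regularity, but detect only minima enclosed by a barrier of positive height.

A local minimizer need not be isolated or enclosed. On $[-1,1]^2$, the local minimizers of $\min\{x_1,0\}^3+x_2^2$ are $(-1,0)$ and the points of $(0,1]\times\{0\}$. The segment disappears when $\epsilon x_1$ is added, for any $\epsilon>0$. We call a connected component of the set of local minimizers with a given value a *plateau*. This example has two plateaus. When there are finitely many local minimizers, each one is a plateau.

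We prove four results. The first three concern a variant of GLODS, and assume that the epigraph of $f_\Omega$ is nonempty and is the closure of its interior.

- The conclusion of [6, Theorem 3.12] holds without dense directions, wherever $f$ is locally Lipschitz and the hypertangent cone is nonempty. Moreover, the limits of refining subsequences with nonvanishing radii are exactly the local minimizers (Theorem 3.9).
- For a bounded subanalytic graph and a prescribed grid search, the active points converge to the closure of the set of local minimizers. One convergent search survives per plateau (Theorem 3.10). No constant of the problem has to be known.
- For a bounded semialgebraic graph, another search step gives the same conclusions. The order of its number of evaluations is governed by the dimension of the set of minimizers, however degenerate they are (Theorem 3.11).
- For $n\ge2$, neither the recovery of that closure nor the count of plateaus extends to all $C^\infty$ functions, for any method using function values (Theorem 4.1).

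Several ideas are borrowed. The distance to the nearest better point is used in nearest-better clustering [14]. Deriving local minimality from dense samples is the argument of [1]. Recovering all minimizers through a slowly vanishing tolerance is classical in epi-convergence [16, Theorem 7.31]. The use of two thresholds to count components comes from homology inference [5]. Our second search step uses identification by enumeration [9], and Section 4 uses an adversary in the spirit of [17].

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 contains the negative result, and Section 5 some final remarks.

## 2. A variant of GLODS with measured comparison radii

Throughout, $B(x,r)$ is the closed Euclidean ball and $\Lambda=\{x:f_\Omega(x)<+\infty\}$. Fix a nondecreasing sequence of integers $m_j\to+\infty$, growing as slowly as desired, with $1\le m_j\le j$. At *level* $j\ge1$, the step size, the required decrease and the smallest useful radius are

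$$\alpha_j=2^{-j},\qquad \rho_j=\alpha_j^{m_j},\qquad \delta_j=1/m_j .$$

Thus $\alpha_j$ is eventually below any fixed power of $\delta_j$, and $\rho_j$ is eventually below any fixed power of $\alpha_j$.

In GLODS the comparison radius follows the step size. Here it is measured, as the distance to the nearest sufficiently better point of the list. Polling and merging are grouped in *sweeps*, each performed at one level.

**ALGORITHM 2.1.** Start with no running searches. For $k=1,2,\dots$:

1. **Search step.** Evaluate $f_\Omega$ on a finite set $A_k$.
2. **Poll step.** Compute $L_k=\texttt{sweep}(A_k,k)$. Also run $\texttt{sweep}(A_k,j_k)$, where $2^{j_k-1}$ is the largest power of two dividing $k$.
3. **Update of the searches.** Link two points of $L_k$ if their distance is at most $4\alpha_k$. The components of this graph are the *clusters*. A point $x\in L_k$ is a *core point* if its radius satisfies $r_x\ge5\delta_k$.
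   - Move each running search to a core point within $4\alpha_k$ of its position. End the search if there is none.
   - Merge the searches lying in the same cluster, keeping the oldest.
   - In each cluster with a core point and no search, launch a search at a point of largest radius.

**ALGORITHM 2.2:** $\texttt{sweep}(A,j)$. Place the points of $A\cap\Lambda$ in a new list, marked as pending. While there are pending points, select one, $x$, of least value, and set

$$r_x=\min\{\|x-y\|:\ y\text{ in the list},\ f(y)<f(x)-\rho_j\},\qquad \min\emptyset=+\infty .$$

1. If $r_x\le\delta_j$, or if $B(x,\alpha_j)$ contains an active point, mark $x$ as inactive.
2. Otherwise, poll around $x$ with step size $\alpha_j$, using a positive spanning set of at most $2n$ vectors of norm at most one.
   - If some poll point has barrier value below $f(x)-\rho_j$, add one such point to the list as pending and mark $x$ as inactive.
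   - If not, the poll is unsuccessful. Mark $x$ as active.

Return the active points, with their radii.

Note that $j_k\le k$ and that $j_k$ takes every value infinitely often. The second sweep therefore revisits each tolerance with ever better samples.

We always require the search step to be dense in the following sense:

$$\text{every ball of radius }h_k\text{ contained in }\Omega\text{ meets }A_k,\qquad\text{where } h_k/\delta_k\to0. \tag{2.1}$$

Unlike in [6], convergence will come from the search step and the merging rule. The poll directions are arbitrary.

### 2.1. Search step based on grids

The *grid search* takes as $A_k$ a grid in the box containing $\Omega$, fine enough for (2.1) to hold with $h_k=\rho_k^{m_k}$. A full level of the $2^n$-Centers strategy of [6] can be used. This step is simple but expensive.

### 2.2. Search step based on models of the epigraph

The second search step avoids evaluating a fine grid. A finite set $Z\subset\mathbb R^n\times\mathbb R$ is an *$\epsilon$-sketch* if:

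- (Z1) $f_\Omega(z)\le\mu$ for all $(z,\mu)\in Z$;
- (Z2) for each $y\in\Lambda$ there is $(z,\mu)\in Z$ with $\|z-y\|\le\epsilon$ and $\mu\le f(y)+\epsilon$.

A *model* consists of:

- integers $K\ge0$ and $T,p\ge1$;
- points $a_i,b_i\in\mathbb Q^{n+1}$, for $i=1,\dots,K$;
- a semialgebraic set $\mathcal E\subset\mathbb R^{n+1}\times\mathbb R^K$, described by polynomials with rational coefficients.

There are countably many models, and we fix an enumeration of them.

For each $\ell\ge1$, a model produces a finite set $Z_\ell$. For each $i$, bisect $[0,1]$ a total of $p\ell$ times. At a midpoint $s$, write $(x,\lambda)=a_i+s(b_i-a_i)$. Keep the upper half if $f_\Omega(x)\le\lambda\le T$, and the lower half otherwise. Let $\Xi_\ell$ be the product of the $K$ final closed intervals, and set

$$Z_\ell=\{e\in2^{-p\ell}\mathbb Z^{n+1}\cap[-T,T]^{n+1}:\ \{e\}\times\Xi_\ell\subset\mathcal E\}.$$

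The sets $Z_1,\dots,Z_\ell$ together cost $Kp\ell$ evaluations.

A *test* is a pair $(\ell,e)$, with $e=(y,\lambda)\in\mathbb Q^{n+1}$. The model fails the test in either of two cases:

- $e\in Z_\ell$ and $f_\Omega(y)>\lambda$;
- $f_\Omega(y)\le\lambda$, and no $(z,\mu)\in Z_\ell$ satisfies $\|z-y\|\le2^{-\ell}$ and $\mu\le\lambda+2^{-\ell}$.

Enumerate the tests so that the $i$-th one has $\ell\le i$.

To *thin* a set of pairs $(z,\mu)$ at distance $s$, scan it by nondecreasing $\mu$. Keep a pair unless an already kept pair has its first component in $B(z,s)$.

The *model search* starts with the first model. At iteration $k$ it applies the next test to the current model. After a failure it passes to the next model and restarts the sequence of tests. It then computes $Z=Z_{km_k}$ and lets $A_k$ be the union of:

- (A1) a grid of $O(m_k^{2n})$ points satisfying (2.1) with $h_k=\delta_k^2$;
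- (A2) the first components of the pairs left after thinning $Z$ at distance $\delta_k/4$;
- (A3) the first components of the pairs left after thinning $Z'$ at distance $\alpha_k/2$.

Here $Z'$ consists of the pairs $(z,\mu)\in Z$ for which no $(z',\mu')\in Z$ has $\|z'-z\|\le\delta_k$ and $\mu'<\mu-\rho_k$.

## 3. Convergence analysis

The next two assumptions are in force throughout this section.

**ASSUMPTION 3.1.** *The set $\Omega$ is compact and $\Lambda\ne\emptyset$.*

**ASSUMPTION 3.2.** *The epigraph of $f_\Omega$ is the closure of its interior.*

Assumption 3.2 says that $f_\Omega$ is lower semicontinuous and that

$$\text{for all }y\in\Lambda\text{ and }\epsilon>0,\ B(y,\epsilon)\text{ contains a ball of positive radius on which }f_\Omega\le f(y)+\epsilon. \tag{3.1}$$

It holds, for instance, if $f$ is finite and continuous on $\Omega$ and $\Omega$ is the closure of its interior. Property (3.1) also follows from the partition into ample continuity sets assumed in [1]. Some such condition is needed, since sampling cannot detect a low value taken at a single unknown point.

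The *radius of optimality* of $x\in\Lambda$ is

$$R(x)=\operatorname{dist}\big(x,\{y:f_\Omega(y)<f(x)\}\big).$$

The set of local minimizers is $M=\{R>0\}$, and the global minimizers are the points with $R=+\infty$. We write $M(r)=\{R\ge r\}$.

We first show that sweeps are finite and that merging does not lose a minimizer that has been sampled well.

**PROPOSITION 3.1.** *Algorithm 2.2 terminates. Suppose that $R(y)>\delta_j+2\alpha_j$ and that some $z\in A\cap B(y,\alpha_j)$ has $f_\Omega(z)\le f(y)+\rho_j$. Then an active point $x$ is returned with*

$$\|x-y\|\le2\alpha_j\quad\text{and}\quad r_x\ge R(y)-2\alpha_j .$$

*Proof.* Each entry of the list is selected once and creates at most one entry, whose value is lower by more than $\rho_j$. Since $f_\Omega$ is bounded below, the sweep is finite.

Let $w\in B(y,2\alpha_j)$ be a selected point with $f(w)\le f(z)$. Any point with barrier value below $f(w)-\rho_j$ has value below $f(y)$, so it is at distance at least $R(y)$ from $y$. Hence $r_w\ge R(y)-2\alpha_j>\delta_j$.

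This applies to $w=z$. A poll at $z$ is unsuccessful, because its points lie in $B(y,2\alpha_j)$. So either $z$ becomes active, or an active point $x\in B(z,\alpha_j)$ already exists. In the second case $x$ was selected while $z$ was pending. Thus $f(x)\le f(z)$, and we take $w=x$. □

### 3.1. Approximate minimizers and plateaus

Call $x\in\Lambda$ an *$(r,t)$-minimizer* if $f(x)\le f_\Omega(y)+t$ whenever $\|y-x\|<r$. The $(r,0)$-minimizers are the points of $M(r)$.

**LEMMA 3.2.** *Let $x_i$ be $(r_i,t_i)$-minimizers, with $x_i\to x$, $r_i\to r>0$ and $t_i\to0$. Then $x\in M(r)$ and $f(x_i)\to f(x)$.*

*Proof.* Whenever $\|y-x\|<r$,

$$f_\Omega(x)\le\liminf f(x_i)\le\limsup f(x_i)\le f_\Omega(y).$$

Taking for $y$ one of the $x_i$ shows that $x\in\Lambda$, and hence $x\in M(r)$. Taking $y=x$ gives the convergence of the values. □

Quantitative statements will use the following assumption.

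**ASSUMPTION 3.3.** *The graph $\{(x,f(x)):x\in\Lambda\}$ is a bounded subanalytic subset of $\mathbb R^{n+1}$.*

We say *definable* for globally subanalytic. Semialgebraic sets and bounded subanalytic sets are definable. We use three standard facts [8].

- (D1) A set described by a first-order formula over $\mathbb R$, involving polynomials and definable sets, is definable.
- (D2) A definable set has finitely many connected components, each definable and path connected. In particular, a countable definable subset of $\mathbb R$ is finite.
- (D3) If $\varphi:(0,s_0)\to(0,+\infty)$ is definable, then $\varphi(s)>s^p$ for some integer $p$ and all small $s$.

**LEMMA 3.3.** *Under Assumption 3.3 there is $p$ with the following property. For all small $s>0$ and all $r\in[s,1]$, every $(r,s^p)$-minimizer is within distance $s$ of a point of $M(r/2)$.*

*Proof.* Let $\varphi(s)$ be the supremum of the $t\in[0,1]$ for which the statement holds with $t$ in place of $s^p$. This function is definable by (D1). By (D3), it suffices to show that it is positive.

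If $\varphi(s)=0$, there are $(r_i,1/i)$-minimizers $x_i$, with $r_i\in[s,1]$, such that $B(x_i,s)$ misses $M(r_i/2)$. Along a subsequence, $x_i\to x$ and $r_i\to r$. Lemma 3.2 gives $x\in M(r)\subset M(r_i/2)$ for large $i$, a contradiction. □

On a plateau of value $c$, the function $R$ is the distance to the fixed set $\{f_\Omega<c\}$. It is therefore either $1$-Lipschitz or identically $+\infty$ there.

**LEMMA 3.4.** *Under Assumption 3.3 there are finitely many plateaus $P$. For some $p$ and all small $r>0$, the sets $P\cap M(r)$ are nonempty, compact and connected, and their mutual distances exceed $r^p$.*

*Proof.* Each value in $f(M)$ is the minimum of $f_\Omega$ over a ball with rational center and radius. So $f(M)$ is countable and definable, hence finite. By (D2) there are finitely many plateaus.

By Lemma 3.2, each set $M(r)\cap\{f=c\}$ is compact. A plateau $P$ of value $c$ is closed in $M\cap\{f=c\}$, so $P\cap M(r)$ is compact. These sets are disjoint, and nonempty for small $r$. Their mutual distances are positive definable functions of $r$, to which (D3) applies.

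It remains to prove connectedness, which is clear if $R=+\infty$ on $P$. Otherwise, the local maximum values of $R$ on $P$ are positive, and they are finitely many by the argument used for $f(M)$. Let $r_0>0$ be a lower bound for them, and let $0<r\le r_0$.

Let $C$ be a component of $P\cap M(r)$, and let $x$ maximize $R$ over $C$. A point of $P$ near $x$ either belongs to $C$ or has $R<r$. So $x$ is a local maximizer of $R$ on $P$, and $R(x)\ge r_0$. Thus every component of $P\cap M(r)$ contains a component of $P\cap M(r_0)$.

Join the finitely many components of $P\cap M(r_0)$ by finitely many paths in $P$. On these paths $R$ has a positive lower bound $r_1$. Then $P\cap M(r)$ is connected for $r\le\min\{r_0,r_1\}$. □

The next definition isolates what is needed from the search step.

**DEFINITION 3.5.** *A set $A$ resolves level $j$ if:*

- (a) *for each $y\in\Lambda$, some $z\in A\cap B(y,\delta_j/2)$ has $f_\Omega(z)\le f(y)+\rho_j$;*
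- (b) *for each $y\in M(2\delta_j)$, some $z\in A\cap B(y,\alpha_j)$ has $f_\Omega(z)\le f(y)+\rho_j$.*

A set that resolves level $k$ also resolves all levels $j\le k$.

**PROPOSITION 3.6.** *Under Assumption 3.3 there is $j_0$ such that, if $j\ge j_0$ and $A$ resolves level $j$, the following hold in $\texttt{sweep}(A,j)$.*

1. *Every poll center $x$ is a $(\delta_j/2,2\rho_j)$-minimizer. If $r\in[\delta_j/2,1]$ and $r_x\ge r+\delta_j/2$, then $B(x,\alpha_j)$ meets $M(r/2)$. In particular, this ball always meets $M(\delta_j/4)$, and it meets $M(2\delta_j)$ when $r_x\ge5\delta_j$.*
2. *For each $y\in M(2\delta_j)$ there is an active $x\in B(y,2\alpha_j)$ with $r_x\ge R(y)-2\alpha_j$.*

*Proof.* Suppose that $r_x\ge r+\delta_j/2$, and let $y\in\Lambda$ satisfy $\|y-x\|<r$. The point $z$ of Definition 3.5(a) is in the list, and $\|z-x\|<r_x$. Therefore

$$f(x)\le f(z)+\rho_j\le f(y)+2\rho_j .$$

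So $x$ is an $(r,2\rho_j)$-minimizer. Lemma 3.3 applies with $s=\alpha_j$, because $2\rho_j\le\alpha_j^p$ for large $j$. The particular cases correspond to $r=\delta_j/2$ and $r=4\delta_j$.

Part 2 follows from Definition 3.5(b) and Proposition 3.1, once $2\alpha_j<\delta_j$. □

### 3.2. Using grids

Under Assumption 3.3, choose an integer $T>\sup_\Lambda|f|$ with $\Omega\subset[-T,T]^n$, and set

$$E=\{(x,\lambda):f_\Omega(x)\le\lambda\le T\}.$$

This set is compact and definable, and it is the closure of its interior. Compactness gives the following property.

(E) *For each $\epsilon>0$ there are finitely many balls contained in $E$, with rational centers and positive rational radii, such that every $B(e,\epsilon)$ with $e\in E$ contains one of them.*

**PROPOSITION 3.7.** *Under Assumption 3.3, the set $A_k$ of the grid search resolves level $k$ for all large $k$.*

*Proof.* Let $\varphi(\epsilon)$ be the supremum of the $t$ such that, for all $y\in\Lambda$, the ball $B(y,\epsilon)$ contains a ball of radius $t$ on which $f_\Omega\le f(y)+\epsilon$. Property (E), applied at $e=(y,f(y))$, shows that $\varphi>0$. By (D1) and (D3), $\varphi(\rho_k)>\rho_k^{m_k}=h_k$ for large $k$.

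Hence each $y\in\Lambda$ has a point $z\in A_k\cap B(y,\rho_k)$ with $f_\Omega(z)\le f(y)+\rho_k$. Since $\rho_k\le\alpha_k\le\delta_k/2$, both conditions of Definition 3.5 follow. □

### 3.3. Using models

We use the following facts about semialgebraic sets.

- Quantifiers can be eliminated without enlarging the field of coefficients.
- The connected components of a set defined over a real closed subfield of $\mathbb R$ are defined over that subfield.
- A bounded semialgebraic set of dimension $d$ can be covered by $O(\alpha^{-d})$ balls of radius $\alpha$, as $\alpha\downarrow0$.

The first two are in [3] and the third is in [18].

**PROPOSITION 3.8.** *Suppose that the graph in Assumption 3.3 is bounded and semialgebraic, and let $d=\dim M$. The model search changes its model finitely many times. For all large $k$, its set $A_k$ resolves level $k$ and has $O(2^{dk}+m_k^{2n})$ points.*

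*Proof.* Call a model *correct* if $Z_\ell$ is a $2^{-\ell}$-sketch for every $\ell\ge1$.

*Step 1: $E$ is determined by numbers accessible to bisection.* Call $t\in(0,1)$ a *crossing number* if, for some $a,b\in\mathbb Q^{n+1}$,

$$\{s\in[0,1]:a+s(b-a)\in E\}=[0,t].$$

Let $\mathbb F$ be the field of real numbers that are algebraic over the field generated by the crossing numbers. It is real closed.

The points of $\partial E$ with coordinates in $\mathbb F$ are dense in $\partial E$. Indeed, arbitrarily near a boundary point there are rational points $a\in\operatorname{int}E$ and $b\notin E$. The segment $[a,b]$ meets $E$ in finitely many closed intervals or points, the first being a nondegenerate interval that starts at $a$. Replace $b$ by a rational point of the segment just beyond this interval. The end of the interval then corresponds to a crossing number, and it belongs to $\partial E\cap\mathbb F^{n+1}$.

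Since $E$ is semialgebraic, a nonzero real polynomial vanishes on $\partial E$. Among polynomials of at most that degree, vanishing on $\partial E\cap\mathbb F^{n+1}$ is a homogeneous linear system with coefficients in $\mathbb F$. It has a nonzero real solution, hence a nonzero solution $Q$ over $\mathbb F$. By density, $Q$ vanishes on $\partial E$.

Each component of $\{Q\ne0\}$ thus lies in the interior of $E$ or outside $E$. As $E$ is the closure of its interior, it is the closure of a union of such components. So $E$ is defined over $\mathbb F$.

The finitely many coefficients in a description of $E$ are algebraic over the field generated by finitely many crossing numbers. Among these choose a maximal family $\xi=(\xi_1,\dots,\xi_K)$ that is algebraically independent over $\mathbb Q$. Each coefficient is then a real root, of specified rank, of a nonzero polynomial over $\mathbb Z[\xi]$. Eliminating quantifiers gives a set $\mathcal E$, defined over $\mathbb Q$, such that

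$$E=\{e:(e,\xi)\in\mathcal E\}.$$

*Step 2: a correct model exists.* Let $B\subset E$ be a ball with rational center and radius. The set $\{\xi':B\times\{\xi'\}\subset\mathcal E\}$ contains $\xi$. It is described by sign conditions on finitely many nonzero rational polynomials. None of them vanishes at $\xi$, so the set contains a neighborhood of $\xi$.

Let $\varphi(\epsilon)$ be the supremum of the $t$ such that every $B(e,\epsilon)$, with $e\in E$, contains a ball $B$ of radius $t$ satisfying

$$B\times\{\xi':\|\xi'-\xi\|_\infty\le t\}\subset\mathcal E .$$

By (E) and the previous paragraph, $\varphi>0$. By (D1) and (D3), and after enlarging $p$ to cover small $\ell$, we have $\varphi(2^{-\ell})>\sqrt{n+1}\,2^{-p\ell}$ for all $\ell\ge1$.

Take the model formed by $K$, $T$, $p$, $\mathcal E$ and the segments that define the $\xi_i$. Bisection gives $\xi\in\Xi_\ell$, so $Z_\ell\subset E$ and (Z1) holds. A ball of radius $\sqrt{n+1}\,2^{-p\ell}$ contains a point of $2^{-p\ell}\mathbb Z^{n+1}$, and $\Xi_\ell$ has sides $2^{-p\ell}$. So $Z_\ell$ meets $B(e,2^{-\ell})$ for every $e\in E$, which gives (Z2).

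*Step 3: a correct model is eventually kept.* A correct model passes every test. If (Z1) fails for $Z_\ell$, the offending point is rational and gives a failed test.

Suppose that (Z2) fails for $Z_\ell$ at $y$. Consider the points $(y',\lambda)$ for which no $(z,\mu)\in Z_\ell$ has $\|z-y'\|\le2^{-\ell}$ and $\mu\le\lambda+2^{-\ell}$. They form an open set containing $(y,f(y))$. By Assumption 3.2 this set contains a rational point of the epigraph, which again gives a failed test.

Thus every incorrect model is abandoned, and the search settles on the first correct one.

*Step 4: the set $A_k$.* For large $k$, the set $Z$ is a $\rho_k$-sketch and $\rho_k\le\alpha_k/2\le\delta_k/4$. Thinning replaces a pair by a nearby pair with no larger $\mu$. Hence the set (A2) satisfies Definition 3.5(a). Its points lie in $\Omega$ and are $\delta_k/4$ apart, so they number $O(m_k^n)$.

Let $y\in M(2\delta_k)$, and let $(z,\mu)$ be given by (Z2). If $(z',\mu')\in Z$ and $\|z'-z\|\le\delta_k$, then $\|z'-y\|<2\delta_k$, and so

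$$\mu'\ge f(z')\ge f(y)\ge\mu-\rho_k .$$

Thus $(z,\mu)\in Z'$, and the set (A3) satisfies Definition 3.5(b).

Conversely, let $(z,\mu)\in Z'$ and let $y\in\Lambda$ satisfy $\|y-z\|<\delta_k/2$. Comparing with the pair that (Z2) assigns to $y$ gives $f(z)\le\mu\le f(y)+2\rho_k$. By Lemma 3.3, $z$ is within $\alpha_k$ of $M$ for large $k$. The points of (A3) are $\alpha_k/2$ apart and $M$ is semialgebraic, so they number $O(\alpha_k^{-d})$. □

### 3.4. Convergence results

An active point of any sweep is the center of an unsuccessful poll. As in [6], a *refining subsequence* is a sequence of such centers whose step sizes tend to zero.

A vector $v$ is *hypertangent* to $\Omega$ at $x$ if $y+tw\in\Omega$ for all $y\in\Omega$ near $x$, all $w$ near $v$ and all small $t>0$. For $f$ Lipschitz continuous near $x$, the Clarke–Jahn derivative along such a vector is

$$f^\circ(x;v)=\limsup_{y\to x,\ y\in\Omega,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t}.$$

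When hypertangent vectors exist, they are dense in the Clarke tangent cone, and $f^\circ(x;\cdot)$ extends to that cone by taking limits [2, Proposition 3.9]. This is also the setting of the proof in [6]. The point $x$ is *Clarke critical* if the extension is nonnegative.

**THEOREM 3.9.** *Let Assumptions 3.1 and 3.2 and condition (2.1) hold.*

1. *If a refining subsequence $x_i$ converges to $x_*$ and its radii converge to $r\in(0,+\infty]$, then $x_*\in\Lambda$, $R(x_*)\ge r$ and $f(x_i)\to f(x_*)$.*
2. *Every local minimizer $x_*$ is the limit of a refining subsequence whose radii converge to $R(x_*)$.*
3. *Let $x_*$ be the limit of any refining subsequence. If $f$ is Lipschitz continuous near $x_*$ and a hypertangent vector exists at $x_*$, then $x_*$ is Clarke critical.*

*In particular, a point is a local minimizer if and only if it is the limit of a refining subsequence with radii bounded away from zero. It is a global minimizer if and only if the radii can be taken to tend to $+\infty$.*

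*Proof.* In parts 1 and 3, let $x_i$ be generated at level $j(i)$ in iteration $k(i)$. Then $k(i)\ge j(i)\to+\infty$.

1. Fix $y\in\Lambda$ and $\epsilon>0$ with $\|y-x_*\|+\epsilon<r$. By (3.1) and (2.1), for large $i$ there is $z_i\in A_{k(i)}\cap B(y,\epsilon)$ with $f_\Omega(z_i)\le f(y)+\epsilon$. For large $i$ we also have $\|z_i-x_i\|<r_{x_i}$, so $f(x_i)\le f(y)+\epsilon+\rho_{j(i)}$. Letting $i\to+\infty$ and then $\epsilon\downarrow0$,

$$f_\Omega(x_*)\le\liminf f(x_i)\le\limsup f(x_i)\le f(y).$$

We conclude as in Lemma 3.2.

2. Fix $j$ so large that $R(x_*)>\delta_j+2\alpha_j$. By (3.1) and (2.1), for all large $k$ some $z\in A_k\cap B(x_*,\alpha_j)$ has $f_\Omega(z)\le f(x_*)+\rho_j$. Infinitely many of these $k$ have $j_k=j$. Proposition 3.1 then gives an active point of level $j$ within $2\alpha_j$ of $x_*$, with radius at least $R(x_*)-2\alpha_j$.

As $j\to+\infty$, these points form a refining subsequence converging to $x_*$. By part 1, no limit of their radii exceeds $R(x_*)$.

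3. Suppose that $f^\circ(x_*;v)<-2\epsilon<0$ for a unit hypertangent vector $v$. By Lipschitz continuity there is $\theta\in(0,1)$ such that

$$y+tw\in\Omega\quad\text{and}\quad f(y+tw)\le f(y)-\epsilon t$$

for all $y\in\Omega$ near $x_*$, all $w\in B(v,\theta)$ and all small $t>0$.

Take $y=x_i$ and $t=\delta_{j(i)}/2$. For large $i$ we have $h_{k(i)}\le\theta t$ and $\rho_{j(i)}<\epsilon t$. So $A_{k(i)}$ contains a point of $B(x_i+tv,\theta t)$, and its value is below $f(x_i)-\rho_{j(i)}$. This gives $r_{x_i}\le\delta_{j(i)}$, which is impossible for an active point. □

For subanalytic problems the radii are no longer needed to interpret the limits, and the number of searches becomes exact.

**THEOREM 3.10.** *Let Assumptions 3.1–3.3 hold. Use the grid search or, if the graph is semialgebraic, either of the two search steps.*

1. *For large $k$, every point of $L_k$ is within $\alpha_k$ of $M$, and every point of $M(2\delta_k)$ is within $2\alpha_k$ of $L_k$. The Hausdorff distance between $L_k$ and $\overline M$ tends to zero. If all plateaus are closed, it is eventually at most $2\alpha_k$.*
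2. *The limits of refining subsequences are exactly the points of $\overline M$.*
3. *Finitely many searches are launched. From some iteration on, the running searches remain the same and correspond one-to-one to the plateaus.*
4. *The positions $x_k$ of each of these searches converge to a point $x_*$ of its plateau. For large $k$,*

$$\|x_k-x_*\|\le4\alpha_k\quad\text{and}\quad0\le f(x_k)-f(x_*)\le2\rho_k .$$

*Proof.* By Propositions 3.7 and 3.8, $A_k$ resolves level $k$ for large $k$. So Proposition 3.6 applies to every sweep of sufficiently high level.

1. The two distance bounds are in Proposition 3.6. As $r\downarrow0$, the functions $\operatorname{dist}(\cdot,M(r))$ decrease to zero on the compact set $\overline M$. The convergence is uniform by Dini's theorem, which gives Hausdorff convergence. If the plateaus are closed, $R$ has a positive lower bound on each of them, so $M(r)=M$ for small $r$.

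2. The limits lie in $\overline M$ by Proposition 3.6(1). Every point of $\overline M$ is such a limit by part 1.

3. Fix $a\in(0,1]$ such that each plateau contains a point with $R\ge3a$. By Lemma 3.4, for all large $k$:

- the sets $P\cap M(\delta_k/4)$ are more than $7\alpha_k$ apart;
- the sets $P\cap M(2\delta_k)$ are connected;
- $6\alpha_k\le\delta_k$ and $14\delta_k\le a$.

We consider only such $k$. Each $x\in L_k$ is within $\alpha_k$ of exactly one set $P\cap M(\delta_k/4)$, and we say that it is *attached* to $P$. By the separation, linked points are attached to the same plateau.

The balls $B(x,2\alpha_k)$, with $x\in L_k$, cover the connected set $P\cap M(2\delta_k)$. The centers of those that meet this set therefore lie in a single cluster $C_P$, which is attached to $P$. By Proposition 3.6(1), every core point attached to $P$ is such a center. By Proposition 3.6(2), $C_P$ contains a point of radius at least $3a-2\alpha_k\ge2a$, which is a core point.

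Hence the clusters with core points are exactly the $C_P$. At the end of each of these iterations there is one search per plateau.

When a search moves at iteration $k$, its old position is within $2\alpha_k$ of $P\cap M(\delta_k/4)$, and the move has length at most $4\alpha_k$. By the separation, it stays attached to $P$. So no further merging occurs. It remains to show that a search launched at such an iteration $k$ is never ended.

Its initial position $x_k$ has radius at least $2a$. By Proposition 3.6(1), there is $y\in P\cap M(a/2)$ within $\alpha_k$ of $x_k$. Suppose that the search is still running after iteration $l\ge k$. Then $\|x_l-x_k\|\le\sum_{i>k}4\alpha_i=4\alpha_k$, and $x_l$ is within $\alpha_l$ of some $y_l\in P$. Hence $\|y_l-y\|\le6\alpha_k$ and

$$R(y_l)\ge a/2-6\alpha_k\ge6\delta_k .$$

By Proposition 3.6(2), $L_{l+1}$ has a point within $2\alpha_{l+1}$ of $y_l$ with radius at least $6\delta_k-2\alpha_{l+1}\ge5\delta_{l+1}$. This is a core point within $4\alpha_{l+1}$ of $x_l$, so the search continues. Each plateau thus receives at most one more launch.

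4. The moves have length at most $4\alpha_k$, so $x_k$ converges to some $x_*$ with $\|x_k-x_*\|\le4\alpha_k$. Since $x_k$ is a core point, there is $y_k\in P\cap M(2\delta_k)$ within $\alpha_k$ of it.

Fix a large $k$. For $l\ge k$ we have $\|y_l-y_k\|\le6\alpha_k$, so $y_l\in P\cap M(\delta_k)$. This set is compact and $y_l\to x_*$, so $x_*\in P$.

Finally, $x_k$ is a $(\delta_k/2,2\rho_k)$-minimizer, and $4\alpha_k<\min\{\delta_k/2,R(x_*)\}$ for large $k$. This gives both bounds on the values. □

We end by counting all evaluations of $f_\Omega$, including those at infeasible points.

**THEOREM 3.11.** *Let Assumptions 3.1 and 3.2 hold, let the graph of $f$ over $\Lambda$ be bounded and semialgebraic, and let $d=\dim M$. With the model search, the number of evaluations in the first $k$ iterations is*

$$O(\alpha_k^{-d})\quad\text{if }d\ge1,\qquad O\big(m_k^{2n}\log(1/\alpha_k)\big)\quad\text{if }d=0 .$$

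*The constants depend on the problem and on the choices fixed in Section 2, but not on $k$. For $d\ge1$ the order is optimal: there is $c>0$ such that, for large $k$, any set that comes within $2\alpha_k$ of every point of $M(2\delta_k)$ has at least $c\,\alpha_k^{-d}$ elements.*

*Proof.* The abandoned models cost finitely many evaluations. The final one costs at most $Kpkm_k$ evaluations for bisection, and one per test.

In a sweep, each point of $A_k$ starts at most one chain of polls. At a sufficiently high level $j$, a poll center is a $(\delta_j/2,2\rho_j)$-minimizer and $2\alpha_j<\delta_j/2$. So a chain cannot contain two successive successes. At the finitely many remaining levels, the chains have bounded length because $f$ is bounded on $\Lambda$. The two sweeps of iteration $k$ thus cost $O(|A_k|)$ evaluations.

By Proposition 3.8, the total is

$$O\Big(km_k+\sum_{l\le k}\big(2^{dl}+m_l^{2n}\big)\Big).$$

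Since $m_k\le k$, this gives both upper bounds.

For the lower bound, $M=\bigcup_iM(1/i)$ has positive $d$-dimensional Hausdorff measure. Hence so does some $M(1/i)$. Covering that set with balls of radius $2\alpha_k$ takes at least $c\,\alpha_k^{-d}$ of them, and it is contained in $M(2\delta_k)$ for large $k$. □

## 4. A negative result for smooth functions

Theorem 3.9 applies to all smooth functions on a box, but it uses the radii to recognize minimizers. We now show that no method can dispense with such a qualification on this class.

Consider any deterministic or randomized method that accesses $f$ only through its values. Each iteration makes finitely many evaluations, and then reports an integer $N_k$ and finitely many pairs $(x,\alpha)\in\Omega\times(0,+\infty)$. A *refined point* is a limit of reported points along which $\alpha\to0$.

**THEOREM 4.1.** *Let $n\ge2$ and $\Omega=[-1,1]^n$. For any such method, neither of the following properties holds with probability one for every $C^\infty$ function with at most two plateaus:*

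1. *the set of refined points is $\overline M$;*
2. *$N_k$ equals the number of plateaus for all large $k$.*

*Proof.* Suppose that one of the properties holds. We define when an iteration emits a *signal*. In the first case, it does so if it reports a pair with $x_1>-1/2$ and $\alpha<1/(i+1)$, where $i$ is the number of earlier signals. In the second case, it does so if $N_k\ge2$. Then, almost surely:

- there are infinitely many signals if $f$ has two plateaus, one of which lies in $\{|x_1|<1/2\}$;
- there are finitely many signals if $f$ has a single local minimizer, and it has $x_1=-1$.

We contradict the second statement for $n=2$. For larger $n$, add $x_3^2+\dots+x_n^2$ to all the functions.

Write the variables as $(u,v)$. For a smooth function that is strictly convex in $v$, let $\phi(u)$ be its minimum over $v\in[-1,1]$, attained at $\psi(u)$. The map $\psi$ is continuous. So the local minimizers are the points $(u,\psi(u))$ for which $u$ is a local minimizer of $\phi$ on $[-1,1]$.

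We construct smooth functions $f_i$, with smooth $\phi_i$ and $\psi_i$, such that:

- $\partial_v^2f_i>1$ on $\Omega$;
- $\phi_i'=0$ on a nondegenerate closed interval $I_i\subset[-1/4,1/4]$, and $\phi_i'>0$ elsewhere;
- $f_i=\phi_i(u)+(v-\psi_i(u))^2$ on an open set $U_i\subset(-1,1)^2$ that contains the graph of $\psi_i$ over $I_i$.

Each $f_i$ has two plateaus: a point with $u=-1$, and an arc over $I_i$ without its left end. Start with $f_1=\phi_1(u)+v^2$, for a suitable $\phi_1$, and $U_1=(-1,1)^2$.

Given $f_i$, choose an open interval $J_i\supset I_i$, at most twice as long, such that $\{u\in J_i,\ |v-\psi_i(u)|<\eta\}\subset U_i$ for small $\eta>0$. Set

$$W_i=\{(u,v):u\in J_i,\ 0<|v-\psi_i(u)|<\eta\}.$$

On $f_i$, the method almost surely emits its $i$-th signal after finitely many evaluations. As $\eta\downarrow0$, the set $W_i$ decreases to the empty set. Fix $\eta$ so small that, with probability at least $1-1/i$, none of those evaluations lies in $W_i$.

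Choose a nondegenerate closed interval $I_{i+1}\subset I_i$, at most half as long. Take a smooth function $b$ with compact support in $J_i$ and with the following behavior on an open interval $J'\supset I_i$: it is positive, $b'=0$ on $I_{i+1}$, and $b'<0$ on the rest of $J'$. Let $\chi$ be smooth, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$. For small $t>0$ define

$$f_{i+1}=f_i+2t\,b(u)\,(v-\psi_i(u))\,\chi\!\left(\frac{v-\psi_i(u)}{\eta}\right).$$

This function equals $f_i$ outside $W_i$. Take $t$ so small that $\partial_v^2f_{i+1}>1$, $|tb|<\eta/2$ and $\|f_{i+1}-f_i\|_{C^i}\le2^{-i}$. Where $u\in J_i$ and $|v-\psi_i(u)|<\eta/2$, we have

$$f_{i+1}=\phi_i-t^2b^2+(v-\psi_i+tb)^2 .$$

By convexity in $v$, it follows that $\psi_{i+1}=\psi_i-tb$ and $\phi_{i+1}=\phi_i-t^2b^2$.

The derivative $\phi_{i+1}'=\phi_i'-2t^2bb'$ vanishes on $I_{i+1}$ and is positive on the rest of $J'$. For small $t$ it is also positive outside $J'$, where $\phi_i'$ has a positive minimum. Set $U_{i+1}=W_i\cap\{|v-\psi_i(u)|<\eta/2\}$. Since $b>0$ on $I_{i+1}$, this set contains the graph of $\psi_{i+1}$ over $I_{i+1}$. This completes the induction, with $W_{i+1}\subset W_i$.

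The $f_i$ converge to a $C^\infty$ function $f_\infty$, strictly convex in $v$ and equal to $f_i$ outside $W_i$. Its function $\phi_\infty$ is nondecreasing and agrees with $\phi_i$ outside $J_i$. The lengths of the $J_i$ tend to zero, so $\phi_\infty$ is strictly increasing. Hence $f_\infty$ has a single local minimizer, with $u=-1$.

Run the method on $f_i$ and on $f_\infty$ with the same random choices. The runs coincide until a point of $W_i$ is evaluated. So the run on $f_\infty$ emits at least $i$ signals with probability at least $1-1/i$, for every $i$. It therefore emits infinitely many signals almost surely, a contradiction. □

## 5. Conclusions

With a measured comparison radius and a dense search step, the necessary condition proved for GLODS becomes an exact description of the local minimizers, under Assumptions 3.1 and 3.2. For bounded subanalytic graphs, the aim of ending with one search per minimizer is attained, once minimizers are counted by plateaus. For bounded semialgebraic graphs whose minimizers form a set of positive dimension, the order of the number of evaluations is optimal.

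These results concern a modified algorithm, and they are asymptotic. The method cannot tell when its searches have stabilized. Theorem 3.11 counts only evaluations: its constants and the arithmetic work of the model search can be very large, and we make no claim about practical performance. We do not know whether that theorem extends to subanalytic problems.
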